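# A Short Proof of Convergence for Constrained Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Hamiltonian Monte Carlo (CHMC) samples from a density on a manifold given by equations. The theorem of Brubaker, Salzmann and Urtasun states that it converges in total variation from every starting point. The manifold must be connected and the density smooth and positive. The integrator must be symmetric, symplectic and consistent, and must reach all points within a fixed distance. We give a self-contained proof, about a page long, that uses no theory of irreducibility, aperiodicity or recurrence. As in the original argument, the integrator hypotheses refer to the whole simulated trajectory, and symmetry includes momentum reversal. From consistency we use only the existence of a discrete Lagrangian, taken to be $\mathcal C^2$. An example shows that $\mathcal C^1$ would not suffice.

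## 1 Introduction

A Markov chain Monte Carlo method is justified by showing that the law of the chain approaches the target. Invariance of the target is usually a short computation. Convergence is usually imported from the general theory of Markov chains.

For targets on a manifold $\{q : c(q)=0\}$, Brubaker, Salzmann and Urtasun [2] formulated a general constrained form of Hamiltonian Monte Carlo [5]. Their main result, Theorem 4 of [2], is convergence from every starting point. Their argument passes through detailed balance, accessibility, irreducibility and aperiodicity, and then invokes Theorem 1 of Tierney [12]. That theorem gives convergence from almost every point. To cover every point it also requires Harris recurrence, which is not checked in [2].

There are proofs for other samplers that avoid the general theory. The closest to ours is that of Tsvetkov, Hristov and Angelova-Slavova [14], who use self-adjointness of the Metropolis–Hastings kernel. Forré [7] has recently given a direct criterion that does not need reversibility.

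In this paper we prove the theorem of [2], for every starting point, from two facts about a single transition. First, the kernel $T$ is self-adjoint. Second, an accepted move has a density, which is positive almost everywhere near the current point. The main step is a duality argument. Any bounded function $g$ that obstructs convergence is orthogonal to $g-T^2g$. This forces $g$ to be locally constant, and hence constant.

Sections 2 and 3 fix the setting, make the hypotheses of [2] precise, and state the results. Section 4 gives examples, two of which show that weaker readings of those hypotheses make the theorem false. Section 5 compares the proof with earlier ones. The complete proof is Appendix A.1.

## 2 Hamiltonian Dynamics

We make the following assumptions of [2] throughout. The set $\mathcal M=\{q\in\mathbb R^N : c(q)=0\}$ is a connected smooth manifold, and $C(q)=\partial c/\partial q$ has full rank. The mass matrix $M(q)$ is symmetric and positive definite. The target $\pi$ is a probability measure on $\mathcal M$ with a smooth, strictly positive density. Thus $\pi$ has the same null sets as Lebesgue measure in charts.

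The momenta at $q$ form the space
$$\mathcal T_q^*\mathcal M=\{p : C(q)M(q)^{-1}p=0\},$$
which has the same dimension as $\mathcal M$. Since $CM^{-1}C^\top$ is invertible, there is a linear projection $\Pi_q$ onto this space whose kernel is the range of $C(q)^\top$. Let $\mathcal N_q$ be the Gaussian law on $\mathcal T_q^*\mathcal M$ with density proportional to $\exp(-\frac12p^\top M(q)^{-1}p)$.

The pairs $z=(p,q)$ form the phase space $\mathcal T^*\mathcal M$, with symplectic volume $dz$. The momentum reversal $\rho(p,q)=(-p,q)$ preserves this volume.

There are two Hamiltonians,
$$\mathcal H=\tfrac12p^\top M(q)^{-1}p+U(q),\qquad \hat{\mathcal H}=\tfrac12p^\top M(q)^{-1}p+\hat U(q).$$
The *guidance Hamiltonian* $\hat{\mathcal H}$ is $\mathcal C^2$ and drives the simulation. The *acceptance Hamiltonian* $\mathcal H$ encodes the target. As in the appendix of [2], this means that
$$e^{-\mathcal H(z)}\,dz=\pi(dq)\,\mathcal N_q(dp). \tag{1}$$

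The choice in [2] is $U=\frac12\log|M|-\log\pi(q)$, up to a constant, and the reference measure for the density $\pi(q)$ is left implicit. Equation (1) determines it. In a chart $q(x)$ with Jacobian $J$, put $G=J^\top MJ$ and $\xi=J^\top p$. Then $dz=dx\,d\xi$ and the kinetic energy is $\frac12\xi^\top G^{-1}\xi$, so the reference measure is $(|G|/|M|)^{1/2}dx$. This is surface measure when $M=I$, and Lebesgue measure when $\mathcal M=\mathbb R^N$. A density given relative to another measure must first be converted to this one.

## 3 Constrained HMC

Let $\Phi$ be the map obtained by simulating $\hat{\mathcal H}$ for $L$ steps of size $h$, with the Lagrange multipliers that the integrator selects. In [2], $\Phi$ is defined on all of phase space. We allow any open domain $\Omega$, since the constraint equations may have no solution for large momenta.

**Algorithm 1** One transition of CHMC from $q$

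1. Draw $p\sim\mathcal N_q$ and set $z=(p,q)$. If $z\notin\Omega$, stay at $q$.
2. Compute $(p',q')=\Phi(z)$.
3. Move to $q'$ with probability $\alpha(z)=\min(1,e^{\mathcal H(z)-\mathcal H(\Phi z)})$. Otherwise stay at $q$.

Write $F_q(p)=q'$ for the proposed position. The transition kernel is
$$T(q,\cdot)=A_q+r(q)\,\delta_q,\qquad A_q(E)=\int_{F_q^{-1}(E)}\alpha(p,q)\,\mathcal N_q(dp), \tag{2}$$
where $r(q)=1-A_q(\mathcal M)$ is the probability of rejection.

### 3.1 The Numerical Integrator

The argument of [2] treats the $L$ steps as a single integration step; see the discussion after its Theorem 3. We do the same, and state its four hypotheses for $\Phi$.

**(H1) Symmetry.** The map $\Psi=\rho\circ\Phi$ sends $\Omega$ to itself, and $\Psi\circ\Psi$ is the identity. This is the form of symmetry used in the detailed balance proof of [2], where reversing time is identified with reversing momentum.

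**(H2) Symplecticity.** The map $\Phi$ is $\mathcal C^1$ and symplectic. In particular, it preserves volume.

**(H3) Discrete Lagrangian.** There is a function $\mathcal L'_h(q,q')$ such that, whenever $\Phi(p,q)=(p',q')$, it is $\mathcal C^2$ near $(q,q')$ and
$$p+\partial_q\mathcal L'_h(q,q')=C(q)^\top\lambda\quad\text{for some }\lambda. \tag{3}$$

In [2], *consistency* means that the discrete Lagrangian in (3) equals the exact action plus a smooth error of order at least one in $h$. No differentiability class is named there for $\mathcal L'_h$ itself. We take it to be $\mathcal C^2$, like $\hat{\mathcal H}$. The order of the error plays no role below.

**(H4) Local reachability.** There is an $\ell>0$ such that, for every $q$, the range of $F_q$ contains the geodesic ball $\mathcal B_\ell(q)$.

The corresponding hypothesis of [2] says that each point of the ball is reached by a unique momentum and multiplier, and that the integrator selects this multiplier. It implies (H4). We do not need the uniqueness.

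### 3.2 Convergence of CHMC

For bounded Borel functions, write $Tg(q)=\int g(q')\,T(q,dq')$ and $\langle f,g\rangle=\int fg\,d\pi$. For a signed measure $\mu$, write $\mu T=\int\mu(dq)\,T(q,\cdot)$, and let $\|\mu\|=|\mu|(\mathcal M)$ be the total variation norm.

**Theorem 1** (Detailed Balance). *Under (H1) and (H2), $\langle f,Tg\rangle=\langle Tf,g\rangle$ for all bounded Borel $f$ and $g$.*

**Proof:** See Appendix A.1. □

This is the usual change of variables by an involution [13].

**Theorem 2** (Null Sets). *Assume (H2). Let $q\in\mathcal M$ and let $E\subset\mathcal M$ be a Borel set.*

*(a) Under (H4), $A_q(E)=0$ implies $\pi(E\cap\mathcal B_\ell(q))=0$.*

*(b) Under (H3), $\pi(E)=0$ implies $A_q(E)=0$.*

**Proof:** See Appendix A.1. □

Both parts hold because $\mathcal C^1$ maps in equal dimensions send null sets to null sets. We apply this once to $F_q$ and once to the left inverse supplied by (3).

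**Theorem 3** (Convergence; Theorem 4 of [2]). *Let $\mathcal M$ be connected and smooth with $C$ of full rank. Let $M$ be positive definite, $\hat{\mathcal H}$ be $\mathcal C^2$, and $\pi$ be smooth, strictly positive and related to $\mathcal H$ by (1). If $\Phi$ satisfies (H1)–(H4), then for every $q_0\in\mathcal M$,*
$$\lim_{n\to\infty}\|T^n(q_0,\cdot)-\pi\|=0 .$$

**Proof:** See Appendix A.1. □

The duality argument described in the introduction handles initial laws with a density. From a point $q_0$, only the rejected mass fails to acquire a density in one step. The limiting distance $D$ therefore satisfies $D\le r(q_0)D$, and so it is zero.

### 3.3 Variations

**One RATTLE step:** The constrained Langevin and Metropolis samplers of [2] have $L=1$. For the RATTLE integrator used there, (H3) then holds automatically, even with a variable mass matrix. Take
$$\mathcal L'_h(q,q')=\max_{w\in\mathbb R^N}\Big\{w^\top(q'-q)-\tfrac h2\hat{\mathcal H}(w,q)-\tfrac h2\hat{\mathcal H}(w,q')\Big\}.$$
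For $h>0$ this is the maximum of a strictly concave quadratic with $\mathcal C^2$ coefficients, so it is $\mathcal C^2$. RATTLE's position update says that the maximizer is the half-step momentum. Its first momentum update is then (3).

**No discrete Lagrangian:** For $L>1$, (H3) need not pass from the individual steps to their composition. Most of the conclusion survives without it.

**Theorem 4** (Convergence without Consistency). *Assume the hypotheses of Theorem 3 except (H3). Then its conclusion holds for $\pi$-almost every $q_0$. If $\mathcal M$ is compact, it holds for every $q_0$.*

**Proof:** See Appendix A.2. □

## 4 Examples

Nothing in this section is used in the proofs.

### 4.1 The Sphere

On the unit sphere, take $M=I$, $L=1$ and any $h>0$. Put $v=p-\frac h2\Pi_q\nabla\hat U(q)$. On $\Omega=\{h|v|<1\}$, RATTLE with the nearer root gives
$$q'=\sqrt{1-h^2|v|^2}\;q+hv,\qquad p'=\Pi_{q'}\Big(\frac{q'-q}{h}-\frac h2\nabla\hat U(q')\Big).$$
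The points of $\Omega$ correspond bijectively to pairs $(q,q')$ with $q^\top q'>0$, and $\Psi$ exchanges $q$ and $q'$. This gives (H1), and (H4) for any radius less than a right angle. RATTLE is symplectic [8, Section VII.1], and (H3) was checked above. The chain therefore converges from every point for every smooth positive target, including the Bingham–von Mises–Fisher distributions.

### 4.2 Reachability in a Single Step Is Not Enough

Take $\mathcal M=\mathbb R$, $M=1$, $h=1$ and $L=2$, and write $\hat U'(x)=2x-\phi(x)$. Two leapfrog steps, with intermediate position $x$, give
$$x=p+\tfrac12\phi(q),\qquad q'=\phi(x)-q,\qquad p'=\tfrac12\phi(q')-x. \tag{4}$$
A single step reaches each point with exactly one momentum. But if $\phi=0$, then $q'=-q$ and the chain never leaves $\{q_0,-q_0\}$. This well-known resonance (compare [11, Example A.1]) shows that (H4) must refer to the whole trajectory.

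### 4.3 A $\mathcal C^1$ Discrete Lagrangian Is Not Enough

Let $\phi$ in (4) be a smooth increasing bijection of $\mathbb R$. Then (H1) and (H2) hold, and (H4) holds with uniqueness for every $\ell$. Equation (3) holds with the $\mathcal C^1$ function
$$\mathcal L'_h(q,q')=\tfrac12\int_0^q\phi+\tfrac12\int_0^{q'}\phi-\int_0^{q+q'}\phi^{-1}.$$
We choose $\phi$ and $\pi$ so that the chain can escape to infinity inside a null set.

**The guidance potential:** For each integer $k$, choose open intervals $I_{k,j}\subset(k,k+1)$, $j\ge1$, with dense union and total length at most $2^{-|k|}$. Let $K$ be the complement in $\mathbb R$ of all these intervals. Choose smooth $b_{k,j}\ge0$, positive exactly on $I_{k,j}$, whose derivatives of orders $0,\dots,j$ are bounded by $2^{-j}$. Set $\phi(0)=0$ and $\phi'=c_k\sum_jb_{k,j}$ on $[k,k+1]$, where $c_k$ makes the integral over that interval equal to $4$. Then $\phi$ is smooth and strictly increasing, and $|\phi(x)-4x|\le4$.

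Removing $I_{k,1},\dots,I_{k,j}$ from $[k,k+1]$ leaves at most $j+1$ intervals, on which $\phi'\le c_k2^{-j}$. So for bounded $K'\subset K$ and fixed $n$, an $n$-fold sum $\pm\phi(K')\pm\dots\pm\phi(K')$ is covered by $O(j^n)$ intervals of length $O(2^{-j})$. It is therefore null.

**The null set:** Call a proposal from $q\ge12$ *good* if $|p|\le q$ and $x\in K$. For a good proposal, (4) gives
$$q-2\le x\le q',\qquad q'\ge3q-12\ge2q,\qquad 0\le p'\le2q'.$$
The positions reached from $12$ by $n$ good proposals form a compact null subset of $[12\cdot2^n,\infty)$. Their union $Z$ over $n\ge0$ is closed and null.

**The target:** Choose an open neighborhood of $Z$ on which $e^{3q^2}$ is integrable. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $Z$ and vanishes outside this neighborhood. Set $\pi(q)\propto\chi e^{3q^2}+(1-\chi)e^{-q^2}$. Every good proposal from $Z$ is accepted, because
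$$\mathcal H(p,q)-\mathcal H(p',q')\ge3q'^2-3q^2-2q'^2>0.$$

A proposal from $q\ge12$ fails to be good with probability at most
$$\Pr(|p|>q)+\mathrm{Leb}\big([q-2,\infty)\setminus K\big)\le q^{-2}+2^{4-q}.$$
This bound decreases in $q$, and its sum over $q=12\cdot2^n$ is less than $\frac12$. Hence $T^n(12,Z)\ge\frac12$ for all $n$, although $\pi(Z)=0$.

## 5 Discussion

We have proved convergence of CHMC from every point under (H1)–(H4). Of the four intermediate results in [2], only detailed balance remains, and no convergence theorem is quoted. The strongest outside tools in the proof of Theorem 3 are the Radon–Nikodym and Hahn–Banach theorems.

Other treatments of HMC rely on the general theory. Whalley, Paulin and Leimkuhler [16] follow the route of [2] for a randomized variant and obtain convergence from almost every point. Durmus, Moulines and Saksman [6] obtain every starting point in Euclidean space, under a step size condition, through small sets and Harris recurrence. Asmussen and Glynn [1] shorten the proof of Harris recurrence by using the ergodic theorem, but irreducibility is still an input.

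Among direct proofs, Forré's [7] applies to a wider class of chains. To use it here, one would first chain local moves to show that the iterates asymptotically dominate $\pi$. The criterion itself then rests on an overlap bound, a renormalization and a truncation. Tsvetkov et al. [14] treat initial densities under a positivity condition on the kernel. They prove convergence in $L^2$ and then pass to $L^1$, and they already observe that aperiodicity is not needed. Our argument tests against the single function $g-T^2g$. It constructs no limit function and needs no lower bound on any multi-step kernel.

The ingredients are classical. The identity in (5) below comes from von Neumann's proof of the alternating projection theorem [15], whose connection with Gibbs sampling is developed in [4]. The use of Hahn–Banach follows proofs of the mean ergodic theorem [17] and Lin's duality approach to mixing [10]. Passing from surjectivity of $F_q$ to positivity of the kernel follows [3, 6]. Waiting for the first accepted move is the idea behind Corollary 2 of [12], and rejection outside an open domain is taken from [9]. Our contribution is to combine these into a short, complete proof for CHMC. Like the original theorem, it gives no rate of convergence.

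## A Appendix

### A.1 Proof of the Main Theorem

**Theorem 1** (Detailed Balance). *Under (H1) and (H2), $\langle f,Tg\rangle=\langle Tf,g\rangle$ for bounded Borel $f$ and $g$.*

*Proof.* Regard $f$ and $g$ as functions on phase space that ignore the momentum. By (1), (2) and $\mathcal H\circ\rho=\mathcal H$,
$$\langle f,Tg\rangle=\int fg\,r\,d\pi+\int_\Omega f(z)\,g(\Psi z)\,\min\big(e^{-\mathcal H(z)},e^{-\mathcal H(\Psi z)}\big)\,dz .$$
The map $\Psi$ is a volume-preserving involution of $\Omega$. Substituting $\Psi z$ for $z$ exchanges $f$ and $g$. □

Write $f\pi$ for the signed measure with density $f$. Theorem 1 says that $(f\pi)T=(Tf)\pi$ for bounded $f$. In particular, $\pi T=\pi$.

**Theorem 2** (Null Sets). *Assume (H2). (a) Under (H4), $A_q(E)=0$ implies $\pi(E\cap\mathcal B_\ell(q))=0$. (b) Under (H3), $\pi(E)=0$ implies $A_q(E)=0$.*

*Proof.* Both $\alpha$ and the Gaussian density are positive. So $A_q(E)=0$ exactly when $F_q^{-1}(E)$ is Lebesgue null in $\mathcal T^*_q\mathcal M$. A $\mathcal C^1$ map between manifolds of equal dimension is locally Lipschitz, and so sends null sets to null sets.

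(a) The map $F_q$ is $\mathcal C^1$, and (H4) gives $E\cap\mathcal B_\ell(q)\subset F_q(F_q^{-1}(E))$.

(b) The map $P_q(q')=-\Pi_q\,\partial_q\mathcal L'_h(q,q')$ is $\mathcal C^1$ on an open set containing the range of $F_q$. Applying $\Pi_q$ to (3) gives $p=P_q(F_q(p))$. Hence $F_q^{-1}(E)$ lies in the image of $E$ under $P_q$. □

**Theorem 3** (Convergence). *In the setting of Section 2, under (H1)–(H4), $\|T^n(q,\cdot)-\pi\|\to0$ for every $q\in\mathcal M$.*

*Proof.* **Step 1: densities.** Let
$$V=\{u\in L^1(\pi) : \|(u\pi)T^n\|\to0\}.$$
This is a closed subspace of $L^1(\pi)$, because $\|(u\pi)T^n\|\le\|u\|_{L^1}$ for all $n$. We claim that it contains every $u$ with $\int u\,d\pi=0$. By Hahn–Banach, $u$ lies in $V$ if every bounded Borel function orthogonal to $V$ is orthogonal to $u$. It therefore suffices to show that any such function $g$ is almost everywhere constant.

Put $a_n=\|T^ng\|_{L^2}^2$. By Jensen's inequality and $\pi T=\pi$, these numbers are nonincreasing, so they converge. For $u=g-T^2g$, Theorem 1 gives
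$$\|(u\pi)T^n\|^2\le\|T^ng-T^{n+2}g\|_{L^2}^2=a_n-2a_{n+1}+a_{n+2}\longrightarrow0. \tag{5}$$
Thus $u\in V$, and so
$$0=\langle g,\,g-T^2g\rangle=a_0-a_1=\int\big[T(g^2)-(Tg)^2\big]\,d\pi .$$

The integrand at $q$ is the variance of $g$ under $T(q,\cdot)$. Hence, for almost every $q$, the function $g$ is $T(q,\cdot)$-almost surely constant. By Theorem 2(a), it is then $\pi$-almost everywhere constant on $\mathcal B_\ell(q)$.

Such points $q$ are dense, so countably many of their open balls cover $\mathcal M$. Two overlapping open balls carry the same constant, since their intersection has positive measure. As $\mathcal M$ is connected, all the constants agree. This proves the claim.

**Step 2: points.** Fix any $q$ and put $r=r(q)$. Theorem 2(a) with $E=\mathcal M$ shows that $r<1$. By (2),
$$T(q,\cdot)-\pi=r\,(\delta_q-\pi)+\big(A_q-(1-r)\pi\big).$$
The last bracket has total mass zero, and by Theorem 2(b) it has a density with respect to $\pi$. That density lies in $V$ by Step 1. Apply $T^n$ to both sides, take norms and let $n\to\infty$. The number
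$$D(q)=\limsup_{n\to\infty}\|T^n(q,\cdot)-\pi\|\le2$$
satisfies $D(q)\le r\,D(q)$. Hence $D(q)=0$. □

### A.2 Dropping Consistency

**Theorem 4** (Convergence without Consistency). *Under (H1), (H2) and (H4), $D=0$ almost everywhere. If $\mathcal M$ is compact, $D=0$ everywhere.*

*Proof.* Step 1 above did not use (H3). The function $D$ is Borel, since total variation can be computed on a countable generating algebra. Decompose $T(q,\cdot)=R_q+S_q$ with $R_q\ll\pi$ and $S_q\perp\pi$. Then
$$T^{n+1}(q,\cdot)-\pi=\big(R_q-R_q(\mathcal M)\pi\big)T^n+\int\big(T^n(q',\cdot)-\pi\big)\,S_q(dq').$$
Step 1 and Fatou's lemma give
$$D(q)\le\int D\,dS_q\le TD(q). \tag{6}$$

The two ends of (6) have the same $\pi$-integral. So $\int D\,dR_q=0$ for almost every $q$. For such a $q$, apply Theorem 2(a) to the set $\{D>0\}$ with a $\pi$-null set carrying $S_q$ removed. It shows that $D=0$ almost everywhere on $\mathcal B_\ell(q)$. Countably many such balls cover $\mathcal M$, which proves the first assertion.

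Now let $\mathcal M$ be compact. Let $\Omega_0\subset\Omega$ be the open set where $\partial F_q/\partial p$ is invertible. Let $b(q)$ be the probability that a transition from $q$ draws $(p,q)\in\Omega_0$ and is accepted.

By Sard's theorem, the critical values of a $\mathcal C^1$ map in equal dimensions form a null set. The range of $F_q$ is not null, so $b(q)>0$. By Fatou's lemma in local coordinates, $b$ is lower semicontinuous. Hence $\beta=\min b>0$.

By the inverse function theorem, the accepted moves from $\Omega_0$ contribute an absolutely continuous measure to $T(q,\cdot)$. Thus $S_q(\mathcal M)\le1-\beta$ for every $q$. Now (6) gives $\sup D\le(1-\beta)\sup D$, so $D=0$ everywhere. □
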